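# How accurate can the generalised bootstrap be in non-regular M-estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give lower bounds on the Kolmogorov error of the generalised bootstrap for one-dimensional convex M-estimators. They hold for all nonnegative exchangeable weights independent of the data and all nonrandom normings. For every non-regular criterion satisfying a von Mises type condition, we exhibit a model with exponential observations in which no such scheme is more accurate than $n^{-1/4}$. Under a second order condition we find the best possible order in this model, and the $m$ out of $n$ bootstrap attains it. We also find the best order for the median of an odd number of observations, when the quantile function has a non-regular expansion with an asymmetric second term. There the $m$ out of $n$ bootstrap is optimal if and only if the second order exponent is at most two, while weights which inflate a single observation are optimal for every exponent.

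*MSC:* primary 62G09; secondary 62G20; 62G30

*Keywords:* Nonregular M estimates; Exchangeable weights; $m$ out of $n$ bootstrap; Lower bound; Rate of convergence

## 1. Introduction

Let $X_1,\ldots,X_n$ be i.i.d. copies of $X$, and let $f(\theta,x)$ be convex in the real parameter $\theta$. Write $\theta_0$ for the minimiser of $Q(\theta)=Ef(\theta,X)$ and $\theta_n$ for that of $\sum f(\theta,X_i)$. The generalised bootstrap estimate $\theta_{nB}$ minimises
$$\sum_{i=1}^n w_{ni}f(\theta,X_i),\tag{1.1}$$
where the weights are nonnegative, exchangeable, not all zero, and independent of the data. By a *scheme* we mean a law for such weights together with a nonrandom norming $\beta_n>0$. Its error is
$$\Delta_n=\sup_y\big|P_B[\beta_n(\theta_{nB}-\theta_n)\le y]-P[a_n(\theta_n-\theta_0)\le y]\big|,\tag{1.2}$$
where $a_n$ is the rate of convergence of $\theta_n$ and $P_B$ is probability given the data.

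Bose and Chatterjee (2001) studied problems in which $Q$ is not locally quadratic. Assuming a central limit theorem for the weights, they found that consistency requires $\sigma_n^2=\mathrm{Var}(w_{n1})\to\infty$, and that with the proper norming this also suffices. They conjectured that the speed of convergence depends on $\sigma_n^2$, and asked how to choose among the many consistent schemes.

Earlier work on such problems concerns particular methods. Shao (1994), Huang et al. (1996), Bickel et al. (1997) and Knight (1998) treat the $m$ out of $n$ bootstrap. For regular quantiles its accuracy is studied by Sakov and Bickel (2000), Arcones (2003) and Banerjee and Chakrabarty (2025). A balance of two error terms leading to $n^{-1/4}$ is familiar from the numerical delta method of Hong and Li (2018), and we claim no novelty for our upper bounds for the $m$ out of $n$ bootstrap. We know of no earlier bound in these problems which limits the accuracy of *all* schemes.

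We prove such bounds. No moment condition or central limit theorem is imposed on the weights, and the scheme may be chosen with full knowledge of the model.

Our first result is that the consistency theorem of Bose and Chatterjee cannot in general be given a rate better than $n^{-1/4}$, whatever the weights. For every non-regular $Q$ satisfying a von Mises type condition, there is a model with this $Q$ and exponential observations in which the barrier holds. Non-regularity calls for weights of large variance, and nonnegative weights of large variance are skewed. For piecewise quadratic $Q$, signed weights achieve $n^{-1/2}$, so nonnegativity is the cause.

Our second result gives the best possible order for the median of an odd number of observations, under an asymmetric second order condition. It shows that the freedom to choose general weights can improve on every $m$ out of $n$ bootstrap by a power of $n$.

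Two ingredients have known origins. The sensitivity of the bootstrap to shifts of order $n^{-1/2}$, which Lemma 2.1 quantifies, is the mechanism of inconsistency in Dümbgen (1993) and Knight (1998). The role of the skewness of the weights in smooth problems goes back at least to Hall and Mammen (1994).

Section 2 contains the $n^{-1/4}$ bound and its proof. Section 3 deals with the median, and Section 4 gives examples.

## 2. Bootstrap accuracy of M estimates with a given criterion

We take $\theta_0=0$ and write $\varepsilon=n^{-1/2}$ and $p_i=w_{ni}/\sum_j w_{nj}$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $c,C$ are generic positive constants. Let $\psi=Q'$ and let $T$ be its inverse. We use two models. Lemmas 2.1 and 2.2 apply to both.

**Model E.** $Q$ is differentiable and strictly convex, $\psi(0)=0$, and $\psi$ maps $\mathbb R$ onto $\mathbb R$. The variable $X$ is standard exponential and
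$$f(\theta,x)=Q(\theta)-\theta(x-1).$$

**Model M.** $f(\theta,x)=|x-\theta|-|x|$ and $n=2k-1$. The distribution function $F$ of $X$ is continuous, is strictly increasing on $\{0<F<1\}$, and has $F(0)=1/2$. Thus $\psi=2F-1$, and $T$ is defined on $(-1,1)$. If (1.1) has an interval of minimisers, a fair coin selects one endpoint.

Put $\xi=\psi(\theta_n)$ and $\xi_B=\psi(\theta_{nB})$, so that $\theta_n=T(\xi)$ and $\theta_{nB}=T(\xi_B)$. In Model E, $\xi=\bar X-1$ and $\xi_B=\sum p_iX_i-1$. In Model M, $\xi$ is the median of $n$ uniform variables on $(-1,1)$.

Let $H_n$ be the distribution function of $\xi/\varepsilon$. By standard properties of the gamma and beta laws, $H_n=\Phi+O(\varepsilon)$ uniformly, and the densities $H_n'$ are uniformly bounded and converge locally uniformly to $\phi$.

**Assumption N.** $T$ is continuously differentiable on a punctured neighbourhood of $0$. As $t\downarrow0$, $T'(t)$ is regularly varying with index $\gamma-1$, where $\gamma>0$, and $T'(-t)/T'(t)\to\lambda\in(0,\infty)$. Further, $(\gamma,\lambda)\ne(1,1)$.

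This is assumed throughout, and we write $\kappa=\min(1,\gamma)$. For matching upper bounds we also need the following.

**Assumption S.** For some $c_\pm>0$ and $\rho>0$, $\;T(\pm t)=\pm c_\pm t^\gamma(1+O(t^\rho))$ as $t\downarrow0$.

**Remark 1.** Let $T_u(x)=T(ux)/T(u)$. Let $T_0(x)=x^\gamma$ for $x\ge0$ and $T_0(x)=-\lambda|x|^\gamma$ for $x<0$. Karamata's theorem and the uniform convergence theorem (Bingham et al., 1987, Chapter 1) give the following as $u\downarrow0$:
$$T_u\to T_0\ \text{ locally uniformly on }\mathbb R,\qquad T_u'\to T_0'\ \text{ locally uniformly on }\mathbb R\setminus\{0\}.$$
The same holds for the inverses, and $|T(\pm u)|=u^{\gamma+o(1)}$. Hence Assumption A of Bose and Chatterjee (2001) holds, with $a_n=1/T(\varepsilon)$ and $\nabla\Psi=T_0^{-1}$. The last condition in Assumption N says that $\nabla\Psi$ is not linear.

**Remark 2.** $\Delta_n$ depends on the normings only through $b=\beta_n/a_n$. Unless stated otherwise we take $a_n=1/T(\varepsilon)$. Then $a_n\theta_n$ has the continuous distribution function $G_n=H_n\circ T_\varepsilon^{-1}$, which converges uniformly to $G=\Phi\circ T_0^{-1}$. Also $G_n'\to G'>0$ locally uniformly on $\mathbb R\setminus\{0\}$.

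We measure the spread of the weights by
$$s_n=E\tau,\qquad \tau^2=\sum_i q_i^2,\qquad q_i=p_i-1/n .$$

**Theorem 2.1.** *Consider Model E under Assumption N.*

(a) *There is $c>0$, depending only on $Q$, such that for all $n\ge1/c$ and every scheme,*
$$P\left[\Delta_n\ge c\min\Big\{1,\ s_n+\frac{1}{n^{1/2}s_n}+\frac{T(n^{-1/2})}{T(s_n)}\Big\}\right]\ge c.\tag{2.1}$$
*In particular, $P[\Delta_n\ge cn^{-1/4}]\ge c$.*

(b) *Suppose that Assumption S holds with $\rho\ge1$, and let $r_n=n^{-\kappa/(2+2\kappa)}$. For some $c>0$, all $n\ge 1/c$ and every scheme, $P[\Delta_n\ge cr_n]\ge c$. The $m$ out of $n$ bootstrap with $m\asymp r_n^{-2}$ and $\beta_n/a_n=(m/n)^{\gamma/2}$ has $\Delta_n=O_P(r_n)$. Every sequence of schemes with $\Delta_n=O_P(r_n)$ has $s_n\asymp r_n$.*

If the weights sum to $n$, then $s_n\le\sigma_n/n^{1/2}$. So in this model the error is at least of order $\min(1,1/\sigma_n)$, which is a dependence of the kind conjectured. In particular, $\sigma_n\to\infty$ is necessary for consistency even without a central limit theorem for the weights.

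We prove the lower bounds by contradiction. Call a sequence of schemes, along sample sizes tending to infinity, *$\delta_n$-accurate* if $0<\delta_n\to0$ and $P[\Delta_n>\delta_n]\to0$. To establish a bound $P[\Delta_n\ge c\min(1,R_n)]\ge c$, it suffices to show that every $\delta_n$-accurate sequence has $R_n=O(\delta_n)$ along a subsequence. Indeed, if the bound fails for every $c=1/j$, we obtain such a sequence with $\delta_n=\min(1,R_n)/j$.

**Lemma 2.1.** *In either model, consider a $\delta_n$-accurate sequence of schemes. Then $b\to0$. If $\beta_n\to\infty$ and $h$ is defined by $T(h)=1/\beta_n$, then $\varepsilon/h+b=O(\delta_n)$.*

**Proof.** Let $\iota=1$ in Model E and $\iota=-1$ in Model M. For $0<v<1$ put
$$K(v)=P_B[\xi_B\le\xi+(1+\iota\xi)v].$$
This random variable is independent of $\xi$. In Model E it is a function of $(X_i/\bar X)_{i\le n}$, which is independent of $\bar X$. In Model M, exchangeability makes the rank of $\theta_{nB}$ independent of the data. So $K(v)$ is a function of the ratios $(U_{(i)}-U_{(k)})/(1-U_{(k)})$, $i>k$, where $U_i=F(X_i)$, and these are independent of $U_{(k)}$.

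Define $D(y,v)=\beta_n[T(y+(1+\iota y)v)-T(y)]$. Then $|K(v)-G_n(D(\xi,v))|\le\Delta_n$. Let $\xi'$ be a copy of $\xi$ independent of the data. For any nonrandom $v=v_n$, the pairs $(\xi,K(v))$ and $(\xi',K(v))$ have the same law. Hence, with probability tending to one,
$$|G_n(D(\xi,v))-G_n(D(\xi',v))|\le2\delta_n.$$
Given two nondegenerate intervals, it follows that for large $n$ there are $u$ in the first and $u'$ in the second with
$$|G_n(D(\varepsilon u,v))-G_n(D(\varepsilon u',v))|\le2\delta_n.\tag{2.2}$$
The weights do not appear in this inequality.

The function $T_0'$ is not constant. So there are compact intervals $I_1,I_2$, of a common length $3l$ and not containing $0$, and constants $0<\mu_1<\mu_2<\mu_3$, such that for large $n$
$$0<T_\varepsilon'\le\mu_1\ \text{ on }I_1,\qquad \mu_2\le T_\varepsilon'\le\mu_3\ \text{ on }I_2 .$$

Suppose that $b\ge b_0>0$ along a subsequence. Take $v=\varepsilon lb_0/b$, with $u$ and $u'$ in the left thirds of $I_1$ and $I_2$. The mean value theorem gives
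$$D(\varepsilon u,v)\le lb_0\mu_1+o(1),\qquad D(\varepsilon u',v)\ge lb_0\mu_2+o(1).$$
Since $G$ is strictly increasing, this contradicts (2.2). Thus $b\to0$.

Now let $\beta_n\to\infty$, so that $h\to0$. As $b=T(\varepsilon)/T(h)\to0$, we have $e:=\varepsilon/h\to0$. Uniformly for bounded $u$,
$$D(\varepsilon u,h)=T_h(1+eu+\iota\varepsilon u)-bT_\varepsilon(u)\to1 .$$
Apply (2.2) with $v=h$ to the left and right thirds of $I_i$, so that $u'-u\ge l$. Since $G_n'$ is bounded below near $1$, the two values of $D$ differ by $O(\delta_n)$. Using $\varepsilon=o(e)$ and the mean value theorem,
$$\gamma e-bT_\varepsilon'(\bar u_i)=O(\delta_n)+o(e)\quad\text{for some }\bar u_i\in I_i,\quad i=1,2.$$
Subtracting the two relations gives $b=O(\delta_n)+o(e)$. Substituting back gives $e=O(\delta_n)$, and then $b=O(\delta_n)$. □

**Lemma 2.2.** *In either model, let Assumption S hold. Suppose that $h\to0$, $\varepsilon/h\to0$, $\beta_n/a_n=(\varepsilon/h)^\gamma$ and*
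$$\sup_x|P_B[\xi_B\le hx]-\Phi(x)|=O_P(d_n).$$
*Then $\Delta_n=O_P(d_n+h^\rho+(\varepsilon/h)^\kappa)$.*

**Proof.** Here we take $a_n=1/(c_+\varepsilon^\gamma)$ and $\beta_n=1/(c_+h^\gamma)$. For a small fixed $t_1$ and $|ux|\le t_1$,
$$G\big(T(ux)/(c_+u^\gamma)\big)=\Phi\big(x(1+O(|ux|^\rho))\big)=\Phi(x)+O(u^\rho).$$
Also $\Phi(-t_1/u)=O(u^\rho)$. So if the law of $\zeta/u$ is within $d$ of $\Phi$ in Kolmogorov distance, the law of $T(\zeta)/(c_+u^\gamma)$ is within $C(d+u^\rho)$ of $G$.

Apply this to $(\zeta,u)=(\xi,\varepsilon)$, and conditionally to $(\xi_B,h)$. It remains to account for the shift $\beta_n\theta_n=O_P((\varepsilon/h)^\gamma)$. Since $G$ is Hölder continuous of order $\min(1,1/\gamma)$, the shift contributes $O_P((\varepsilon/h)^\kappa)$. □

The next two lemmas concern Model E, in which $S:=\xi_B-\xi=\sum q_iX_i$. The first is related to the fact that the median of a gamma law lies below its mean (see Chen and Rubin, 1986). We need a quantitative form for coefficients of both signs.

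**Lemma 2.3.** *There are absolute constants $c,C>0$ with the following property. If $q$ is nonrandom, $q_i\ge-1/n$, $\sum q_i=0$ and $\tau>0$, then*
$$P[S\le0]\ge\frac12+c\tau-C\Big(\varepsilon+\frac{\log^2n}{n\tau}\Big).$$

**Proof.** Note that $\tau\le1$. Put
$$L(t)=\sum_i\log(1+t^2q_i^2),\qquad M(t)=\exp(-L(t)/2),\qquad \omega_\pm(t)=\sum_{\pm q_i>0}\big(t|q_i|-\arctan t|q_i|\big).$$
Since $\sum q_i=0$, the characteristic function of $S$ has modulus $M$ and argument $\omega_--\omega_+$. The inversion formula gives
$$\pi\big(P[S\le0]-\tfrac12\big)=\int_0^\infty M(t)\sin(\omega_+(t)-\omega_-(t))\,\frac{dt}t.\tag{2.3}$$
We use, for $x\ge0$,
$$\frac{x^3}{3(1+x^2)}\le x-\arctan x\le\min\Big\{\frac{x^3}3,\frac{x^3}{1+x^2}\Big\}.\tag{2.4}$$

We first remove $\omega_-$. By (2.4) and $q_i\ge-1/n$, we have $\omega_-(t)\le tL(t)/n$. Also $L(t)\ge\log(1+t^2\tau^2)$, and $(2+x)\exp(-x/2)$ decreases on $[0,\infty)$. So deleting $\omega_-$ changes the integral in (2.3) by at most
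$$\frac1n\int_0^n\frac{2+\log(1+t^2\tau^2)}{(1+t^2\tau^2)^{1/2}}\,dt+2\int_n^\infty\frac{dt}{\tau t^2}\le\frac{C\log^2n}{n\tau}.$$

Call the remaining integral $I$, and substitute $x=\omega_+(t)$. Then
$$I=\int_0^\infty\Lambda(x)\sin x\,dx,\qquad \Lambda(\omega_+(t))=\frac{M(t)}{t\omega_+'(t)} .$$
The function $t\omega_+'(t)=\sum_{q_i>0}(tq_i)^3/(1+t^2q_i^2)$ increases and $M$ decreases, so $\Lambda$ decreases. By (2.4), $\omega_+\le t\omega_+'\le3\omega_+$.

Let $N_3=\sum_{q_i>0}q_i^3$. For $t\le1/\tau$ we have
$$t^3N_3/6\le\omega_+(t)\le1/3,\qquad M(t)\ge\exp(-1/2).$$
At $x=\omega_+(t)$ for such $t$, therefore, $\Lambda(x)\ge M(t)$ and $\Lambda(x+\pi)\le M(t)/\pi$. Pair each positive arch of the sine with the next negative one. Every pair contributes a nonnegative amount, and the first pair gives
$$I\ge\Big(1-\frac1\pi\Big)\int_0^{1/\tau}M(t)\sin\omega_+(t)\,\frac{dt}t\ge\frac{cN_3}{\tau^3}.$$

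Finally, $\sum_{q_i>0}q_i=\sum_{q_i<0}|q_i|\le1$ and $\sum_{q_i<0}q_i^2\le1/n$. If $\tau\ge2\varepsilon$, the Cauchy–Schwarz inequality gives $N_3\ge(\tau^2-1/n)^2\ge\tau^4/2$. So $I\ge c(\tau-2\varepsilon)$ in all cases. □

For the next lemma we quote two results.

(i) A log-concave density on $\mathbb R^d$ with identity covariance matrix is bounded by a constant depending only on $d$ (Lovász and Vempala, 2007, Theorem 5.14).

(ii) For independent standard exponential variables and Lipschitz $g$, $\mathrm{Var}\,g(X_1,\ldots,X_n)\le4E|\nabla g|^2$ (Bobkov and Ledoux, 1997).

**Lemma 2.4.** *Let $\Pi=P_B[S\le0]$. For every scheme, $E|\Pi-E\Pi|\le Cn^{-1/4}$, where $C$ is absolute.*

**Proof.** By exchangeability and Jensen's inequality, we may assume that the weights are a uniform random permutation of a fixed vector. The case $\tau=0$ is trivial. For a permutation $\pi$ let $S_\pi=\tau^{-1}\sum q_{\pi(i)}X_i$, and write "av" for an average over permutations.

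Let $\eta=n^{-1/4}$. Let $\chi$ equal $1$ on $(-\infty,0]$ and $0$ on $[\eta,\infty)$, and be linear in between. Put $\tilde\Pi=\operatorname{av}\chi(S_\pi)$. Each $S_\pi$ is log-concave with unit variance, so $E|\tilde\Pi-\Pi|\le C\eta$ by (i).

Let $r=r(\pi,\pi')$ be the correlation of $S_\pi$ and $S_{\pi'}$. By (ii),
$$\mathrm{Var}\,\tilde\Pi\le4\operatorname{av}\big\{|r|\,\eta^{-2}P[S_\pi\in(0,\eta),\,S_{\pi'}\in(0,\eta)]\big\}.$$
The pair $(S_\pi,S_{\pi'})$ is log-concave. By (i), the probability is at most $C\eta^2$ if $|r|\le1/2$, and at most $C\eta$ in any case. Since $\sum q_i=0$, we have $\operatorname{av}r^2=1/(n-1)$. Hence
$$\mathrm{Var}\,\tilde\Pi\le C\big(n^{-1/2}+(n\eta)^{-1}\big)\le Cn^{-1/2}.\qquad\square$$

**Proof of Theorem 2.1.** (a) Consider a $\delta_n$-accurate sequence. Define $h$ by $T(h)=1/\beta_n$, and put $\bar h=\min(h,1)$ and $\bar e=\varepsilon/\bar h$. Passing to a subsequence, either $h\to0$ or $h$ is bounded below. In both cases Lemma 2.1 gives $b\to0$ and
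$$\bar e=O(\delta_n+\varepsilon).$$
Let $V=(n-1)^{-1}\sum(X_i-\bar X)^2$. Given the data and the unordered weights, $S$ has mean zero and variance $\tau^2V$. For large $n$ we can fix a data set with
$$\Delta_n\le\delta_n,\qquad V\le2,\qquad \varepsilon\le\xi\le2\varepsilon,$$
since this event has positive probability. We use this data set in steps (i) and (ii).

(i) *We show that $\bar h=O(s_n)$.* For large $n$, $S\le\bar h/2$ implies $\xi_B\le\bar h$, and hence $\beta_n(\theta_{nB}-\theta_n)\le1$. So
$$P_B[S>\bar h/2]\ge1-G_n(1)-\delta_n\to1-\Phi(1).$$
As $E_B|S|\le2^{1/2}s_n$, Markov's inequality proves the claim.

(ii) *With $\eta=n^{-3/5}$, we show that $P[\tau\le\eta]=O(\delta_n+\varepsilon)$.* Chebyshev's inequality gives $P_B[|S|\le2\eta]\ge P[\tau\le\eta]/2$. Since $T_\varepsilon'$ is bounded on $[1/2,3]$, the event $|S|\le2\eta$ implies
$$\beta_n|\theta_{nB}-\theta_n|\le y_n:=Cbn^{-1/10}.$$
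By Remark 1, $|T(\pm t)|=t^\gamma n^{o(1)}$ uniformly for $1/n\le t\le1$. Therefore
$$b\le T(\varepsilon)/T(\bar h)=\bar e^{\,\gamma}n^{o(1)},\qquad |T_\varepsilon(\pm\bar e)|=\bar e^{\,\gamma}n^{o(1)}.$$
Thus $y_n\le|T_\varepsilon(\pm\bar e)|$ for large $n$, and
$$\tfrac12P[\tau\le\eta]\le G_n(y_n)-G_n(-y_n)+2\delta_n\le H_n(\bar e)-H_n(-\bar e)+2\delta_n=O(\delta_n+\varepsilon).$$

(iii) *We show that $s_n=O(\delta_n+n^{-1/4})$.* We have $\Pi=P_B[\theta_{nB}\le\theta_n]$, so $|\Pi-G_n(0)|\le\Delta_n$. Also $G_n(0)=1/2+O(\varepsilon)$. By Lemma 2.4, the event $|\Pi-E\Pi|\le Cn^{-1/4}$ has probability at least $1/2$, and so it meets $\{\Delta_n\le\delta_n\}$. Hence
$$E\Pi\le\tfrac12+\delta_n+O(n^{-1/4}).$$
On the other hand, condition on the weights. Use Lemma 2.3 when $\tau>\eta$, and the trivial bound $0$ when $\tau\le\eta$. This gives
$$E\Pi\ge\tfrac12+cs_n-O(n^{-2/5}\log^2n)-CP[\tau\le\eta].$$
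The claim now follows from (ii).

By (i) and (iii), $h=O(\delta_n+n^{-1/4})$, so $h\to0$. Lemma 2.1 then gives $\varepsilon/h+b=O(\delta_n)$. Thus
$$n^{-1/2}=h\cdot(\varepsilon/h)=O\big(\delta_n(\delta_n+n^{-1/4})\big),$$
which forces $n^{-1/4}=O(\delta_n)$. So $s_n=O(\delta_n)$ by (iii). By (i) and regular variation,
$$\varepsilon/s_n+T(\varepsilon)/T(s_n)=O(\varepsilon/h+b)=O(\delta_n).$$
This proves (2.1). The last assertion holds because $s+\varepsilon/s\ge2n^{-1/4}$ for every $s>0$.

(b) Under Assumption S, the sum in (2.1) is at least $c\{s_n+(\varepsilon/s_n)^\kappa\}$. The expression in braces is at least $r_n$, and it is $O(r_n)$ only if $s_n\asymp r_n$.

For the $m$ out of $n$ bootstrap put $h=m^{-1/2}$. Given the data, $S$ is the mean of $m$ centred i.i.d. variables with variance $1+O_P(\varepsilon)$ and third absolute moment $O_P(1)$. By the Berry–Esseen theorem, Lemma 2.2 applies with $d_n=h+\varepsilon/h$. Taking $h\asymp r_n$ completes the proof. □

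## 3. Bootstrap accuracy for the median

In Model M the skewness of the weights does no harm. Let $R$ be the rank of $\theta_{nB}$ in the sample. By exchangeability $R$ is independent of the data, and
$$P[R\le r]=P[p_1+\cdots+p_r>\tfrac12]+\tfrac12P[p_1+\cdots+p_r=\tfrac12].\tag{3.1}$$
Reversing the order of the weights shows that $R-k$ is symmetric. The obstruction is now that symmetric ranks cannot correct an asymmetry in $F$.

**Assumption S′.** For some $c_\pm>0$, $\rho>0$ and $d_+\ne d_-$,
$$T(\pm t)=\pm c_\pm t^\gamma(1+d_\pm t^\rho+o(t^\rho))\quad\text{as }t\downarrow0.$$

We next define the weights which turn out to be optimal. For $0<h\le1/3$, let $J$ be a nonnegative integer variable with $J\le n/4$ and
$$P[J\ge j]=\frac{n}{k-j}\Big\{1-\Phi\Big(\frac{2j}{nh}\Big)\Big\},\qquad1\le j\le n/4.\tag{3.2}$$
This is a valid law. At $j=0$ the right side is $n/(2k)<1$. On $[0,n/4]$ its logarithmic derivative is at most $4/n-2(2/\pi)^{1/2}/(nh)<0$, because the normal hazard rate is at least $(2/\pi)^{1/2}$ on $[0,\infty)$.

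The *single point weights with parameter $h$* give weight $1+2J$ to one observation, chosen uniformly and independently of $J$, and weight $1$ to all the others.

**Theorem 3.1.** *Consider Model M under Assumptions N and S′, and let $r_n(\rho)=n^{-\kappa\rho/(2\kappa+2\rho)}$.*

(a) *There is $c>0$, depending only on $F$, such that $P[\Delta_n\ge cr_n(\rho)]\ge c$ for all odd $n\ge1/c$ and every scheme.*

(b) *The single point weights with $h=r_n(\rho)^{1/\rho}$ and $\beta_n/a_n=(\varepsilon/h)^\gamma$ have $\Delta_n=O_P(r_n(\rho))$.*

(c) *Let $\rho'=\min(\rho,2)$. A suitable $m$ out of $n$ bootstrap has $\Delta_n=O_P(r_n(\rho'))$. There is $c>0$ such that every $m$ out of $n$ bootstrap, with any $m$ and $\beta_n$, has $P[\Delta_n\ge cr_n(\rho')]\ge c$ for all odd $n\ge1/c$.*

Thus the $m$ out of $n$ bootstrap is rate optimal exactly when $\rho\le2$. The scheme in (b) uses only the exponents $\gamma$ and $\rho$, yet it matches a lower bound valid for schemes which know $F$.

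**Proof of Theorem 3.1.** Let $\xi_{(i)}=\psi(X_{(i)})$ and $N(t)=\#\{i:\xi_{(i)}\le t\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, uniformly in $|t|\le1$ and in $j$,
$$N(t)=k+nt/2+O_P(n^{1/2}),\qquad\xi_{(k+j)}=2j/n+O_P(\varepsilon).\tag{3.3}$$

(a) Consider a $\delta_n$-accurate sequence. Put $A(t)=|T(-t)|/T(t)$, so that
$$A(t)=\lambda\{1+(d_--d_+)t^\rho+o(t^\rho)\}.\tag{3.4}$$
For $1\le j<k$ let $Y_\pm=\beta_n(X_{(k\pm j)}-X_{(k)})$. The symmetry of $R-k$ gives
$$P_B[\theta_{nB}\le X_{(k-j)}]+P_B[\theta_{nB}<X_{(k+j)}]=1.$$
Since $G_n$ is continuous,
$$|G_n(Y_-)+G_n(Y_+)-1|\le2\Delta_n.\tag{3.5}$$

(i) *$\beta_n$ is bounded away from zero.* Take three disjoint blocks of $r=\lfloor n/3\rfloor$ weights. If one block carries more than half of the total weight, each of the others carries less than half. Otherwise at most two carry exactly half. So (3.1) and exchangeability give $P[R\le r]\le1/3$, and by symmetry $P[r<R\le n-r]\ge1/3$.

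Let $C_0=T(1/2)-T(-1/2)$. By (3.3), with probability tending to one, $P_B[|\theta_{nB}-\theta_n|\le C_0]\ge1/3$. Hence
$$G_n(\beta_nC_0)-G_n(-\beta_nC_0)\ge1/3-2\delta_n,$$
which proves the claim.

(ii) *$\beta_n\to\infty$.* Otherwise $\beta_n\to B\in(0,\infty)$ along a subsequence. For $t\in(0,1)$, take $j=\lfloor nt/2\rfloor$ in (3.5). In the limit,
$$G(BT(-t))+G(BT(t))=1.$$
This says that $A(t)=\lambda$ for all $t\in(0,1)$, contrary to (3.4).

(iii) Define $h$ by $T(h)=1/\beta_n$. By Lemma 2.1, $\varepsilon/h+b=O(\delta_n)$. Take $j=\lfloor nh/2\rfloor$. By (3.3),
$$Y_\pm=T_h(\pm1+O_P(\varepsilon/h))-bT_\varepsilon(\xi/\varepsilon)=T_h(\pm1)+O_P(\delta_n).$$
Thus (3.5) gives
$$G_n(-A(h))+G_n(1)=1+O(\delta_n).$$
Since $\xi$ is symmetric, we also have
$$G_n(-A(\varepsilon))+G_n(1)=H_n(-1)+H_n(1)=1.$$
As $G_n'$ is bounded below near $-\lambda$, it follows that $A(h)-A(\varepsilon)=O(\delta_n)$. Now (3.4), $\varepsilon=o(h)$ and $b\sim(\varepsilon/h)^\gamma$ give
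$$h^\rho+(\varepsilon/h)^\kappa=O(\delta_n).\tag{3.6}$$
The left side is at least $r_n(\rho)$ for every $h$. This proves (a).

(b) Suppose that the inflated observation has rank $i$. Then $R=\min(i,k+J)$ if $i\ge k$, and $R=\max(i,k-J)$ if $i\le k$. By (3.2), for $1\le j\le n/4$,
$$P[R\ge k+j]=\frac{k-j}{n}\,P[J\ge j]=1-\Phi\Big(\frac{2j}{nh}\Big).$$
For larger $j$ the probability is zero. By symmetry, uniformly in the integer $j$,
$$P[R\le k+j]=\Phi\Big(\frac{2j}{nh}\Big)+O\Big(\frac1{nh}+\Phi\Big(-\frac1{2h}\Big)\Big).$$
Since $P_B[\xi_B\le t]=P_B[R\le N(t)]$, relation (3.3) shows that Lemma 2.2 applies with $d_n=\varepsilon/h+h^\rho$. For the stated $h$, we have $h^\rho=(\varepsilon/h)^\kappa=r_n(\rho)$.

(c) If $m$ is even, then
$$P[\mathrm{Bin}(m,u)>m/2]+\tfrac12P[\mathrm{Bin}(m,u)=m/2]=P[\mathrm{Bin}(m-1,u)\ge m/2].$$
By (3.1), the resample sizes $m$ and $m-1$ then give the same law for $R$. So we may take $m$ odd.

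Let $B_m$ be the distribution function of the median of $m$ uniform variables on $(-1,1)$. Uniformly in $t$,
$$P_B[\xi_B\le t]=B_m(2N(t)/n-1)=B_m(t+O_P(\varepsilon)).\tag{3.7}$$
The density of $B_m$ is proportional to $(1-t^2)^{(m-1)/2}$ and is at most $Cm^{1/2}$. Expanding it gives, uniformly in $x$ as $m\to\infty$,
$$B_m(xm^{-1/2})=\Phi(x)+\phi(x)\frac{x^3+x}{4m}+o(m^{-1}).\tag{3.8}$$
With $h=m^{-1/2}$, Lemma 2.2 therefore applies with $d_n=h^2+\varepsilon/h$. The choice $h\asymp r_n(\rho')^{1/\rho'}$ proves the upper bound.

For $\rho\le2$ the lower bound is part (a). Let $\rho>2$, and consider a $\delta_n$-accurate sequence of $m$ out of $n$ schemes. Define $h$ as in step (iii) of part (a), so that (3.6) holds. For $x=1,2$ we have $T_h(x)=T_\varepsilon(x)+O(h^\rho)$, and so
$$P_B[\xi_B\le hx]=G_n(T_h(x)+O_P(b))+O_P(\delta_n)=H_n(x)+O_P(\delta_n)=\Phi(x)+O_P(\delta_n).$$
Compare this with (3.7), recalling that $\varepsilon=o(h)$ and $h\to0$. We must have $m\to\infty$ and $m^{1/2}h=1+z$ with $z\to0$. It follows that $B_m(hx)=\Phi(x)+O(\delta_n)$. By (3.8) at $x=1$ and $x=2$, both
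$$z+\frac1{2m}\qquad\text{and}\qquad z+\frac5{4m}$$
are $O(\delta_n)+o(|z|+1/m)$. Hence $h^2\sim1/m=O(\delta_n)$. Together with (3.6), this gives $r_n(2)\le h^2+(\varepsilon/h)^\kappa=O(\delta_n)$. □

## 4. Examples

**Example 1.** In Model E take $Q(\theta)=\theta^2/2$ for $\theta\ge0$ and $Q(\theta)=\theta^2$ for $\theta<0$. Then $\gamma=1$ and $T=T_0$, so the limit in Assumption A is exact at every scale. Nevertheless, by Theorem 2.1 the best possible accuracy is of order $n^{-1/4}$, attained with $m\asymp n^{1/2}$.

Now drop nonnegativity. Let $w_{ni}=1+n^{1/2}(Z_i-\bar Z)$, with the $Z_i$ independent standard normal, and let $\beta_n/a_n=\varepsilon$. These weights sum to $n$, so in this model (1.1) is still convex. Given the data, $\xi_B$ is normal with mean $\xi=O_P(\varepsilon)$ and variance $1+O_P(\varepsilon)$. Since $T$ is homogeneous and $G$ has a bounded density, $\Delta_n=O_P(n^{-1/2})$. The barrier is therefore the price of nonnegative weights, which are what keep (1.1) convex for a general loss.

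**Example 2.** Consider the bridge estimator given by $f(\theta,x)=(x-1-\theta)^2/2+|\theta|^{3/2}$, with standard exponential data. Up to a term free of $\theta$, this is Model E with $T(\pm t)=\pm\frac49t^2(1+O(t))$. So $\gamma=2$ and $\rho=1$, and the best order is again $n^{-1/4}$.

For $Q(\theta)=|\theta|^{1+\alpha}$ with $\alpha>1$ the barrier is stronger. The best order is $n^{-1/(2+2\alpha)}$, attained with $m\asymp n^{1/(1+\alpha)}$.

**Example 3.** In Model M, let $F$ have a continuous density on a punctured neighbourhood of $0$, with
$$F'(\pm x)=\ell_\pm x^{\alpha-1}(1+\mu_\pm x^\nu+o(x^\nu)),\qquad x\downarrow0,$$
where $\alpha,\nu,\ell_\pm>0$. This is a second order version of Examples 1 and 2 of Bose and Chatterjee (2001). Inverting $2F-1$ gives $\gamma=1/\alpha$ and $\rho=\nu/\alpha$.

Assumption N holds unless $\alpha=1$ and $\ell_+=\ell_-$. Assumption S′ holds if $\mu_+\ell_+^{-\rho}\ne\mu_-\ell_-^{-\rho}$. Under these conditions, the best order is
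$$n^{-\nu/(2\alpha+2\nu)}\ \text{ if }\alpha\le1,\qquad n^{-\nu/(2\alpha+2\alpha\nu)}\ \text{ if }\alpha\ge1 .$$
Table 1 compares the schemes when the density has a jump.

Table 1
Exact order of the error for the median when $\alpha=1$, under the conditions of Example 3

| $\nu$ | Best $m$ out of $n$ bootstrap | Best of all schemes |
|---|---|---|
| 1 | $n^{-1/4}$ | $n^{-1/4}$ |
| 2 | $n^{-1/3}$ | $n^{-1/3}$ |
| 3 | $n^{-1/3}$ | $n^{-3/8}$ |
| 4 | $n^{-1/3}$ | $n^{-2/5}$ |

Our lower bounds concern the procedure (1.1)–(1.2). They do not cover data dependent weights or normings, other centrings, or signed combinations of several bootstrap distributions. Whether Theorem 2.1 extends to every skewed law for $X$, and the best order for the median when $d_+=d_-$, are not settled here.
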